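# Time and Flexibility in Plan Deordering

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how much flexibility can be recovered by deordering a plan in a given amount of time. The flexibility of a plan with $n$ actions is the logarithm of its number of linearisations, divided by $\log n!$. The main results concern propositional STRIPS plans under post-exclusion, where actions with contradictory effects must remain ordered. For every fixed $0<\alpha<1$, a fraction $\alpha$ of the optimal flexibility can be achieved, up to an additive $o(1)$, in time $2^{O(n^\alpha)}$ times a polynomial. No larger fraction is achievable in this time unless the Exponential Time Hypothesis fails. No positive fraction is achievable in polynomial time unless P = NP, even for delete-free plans. Hard inputs are rare, however. For every set of actions, a polynomial-time algorithm is optimal up to an additive $o(1)$ on all but a $2^{-n}$ fraction of the valid total orders. If post-exclusion is dropped, then the same hypothesis rules out every positive fraction in time $2^{O(n^\alpha)}$, for all $\alpha<1$. The shortest parallel execution of a deordering then also becomes NP-hard to approximate within $n^{1-\varepsilon}$.

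## 1. Introduction

A planner that outputs a sequence of actions makes many ordering decisions which the problem does not call for. *Deordering* removes such decisions afterwards, so that a scheduler or an executing agent can choose among many sequences. If this could be done well, then little would be lost by planning with total orders in the first place.

Bäckström (1998) turned this hope into a family of optimisation problems. He explained that the purpose of a least-constrained plan is to offer as many execution sequences as possible, and he used the size of the ordering relation as a formal criterion. Later work treats the number of sequences, or *linearisations*, as the real measure of flexibility, but optimises substitutes for it (Muise, Beck, & McIlraith, 2016; Say, Cire, & Beck, 2016). This leaves the original question open: how much of the flexibility that is present in a plan can an algorithm recover?

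This article answers the question on the scale
$$\varphi(P)=\frac{\log(\text{number of linearisations of }P)}{\log n!},$$
where $n$ is the number of actions. A total order has flexibility 0 and an unordered plan has flexibility 1. Additive errors that vanish as $n$ grows are disregarded.

The answer depends on a condition from Bäckström's article, the *post-exclusion principle*, which forbids concurrency between actions with contradictory effects. Suppose that such actions must remain ordered. Then time and flexibility can be traded at an exact rate. Time $2^{O(n^\alpha)}$ buys the fraction $\alpha$ of the optimum (Corollary 6.3), and under the Exponential Time Hypothesis (ETH) it buys no more (Corollary 6.6). It is NP-hard even to tell a plan that can be deordered to flexibility $1-\varepsilon$ from one that cannot be reordered beyond $\varepsilon$.

This worst case is far from typical. For *every* set of actions, a variant of the algorithm of Kambhampati and Kedar (1994) is asymptotically optimal on almost all valid sequences (Theorem 5.1). Both positive results come from an encoding of a sequence by the time each action waits after becoming executable. The encoding also determines what it costs to use a single partial order at all. For delete-free plans the worst-case cost is $\log\log n\pm O(1)$ bits per action (Theorem 5.3).

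Section 2 gives an example and Section 3 the definitions. Section 4 develops the structure that post-exclusion provides. Section 5 treats typical plans and Section 6 proves the trade-off for arbitrary plans. Section 7 shows what happens without post-exclusion, and returns to a question of Bäckström about parallel execution. Sections 8 to 10 contain related work, a discussion and conclusions. Two proofs are deferred to Appendix A.

## 2. Example

A workshop has three jobs, each of which needs electric power. Power is supplied by the action $M$, which connects the mains. It is also supplied by the last of three actions $G_1,G_2,G_3$, which start a generator and must be done in that order. All seven actions are to be executed, and 228 of their orderings are valid.

A partial-order plan must commit each job to one source of power. Ordering all jobs after $M$ leaves 210 linearisations, which is optimal. Ordering them after $G_3$ leaves 42.

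A simple rule is to commit each job to the source that comes first in the given sequence. If the sequence begins $\langle G_1,G_2,G_3,M\rangle$, this rule returns the plan with 42 linearisations, although the optimal plan is also a deordering. However, $G_3$ precedes $M$ in only 24 of the valid sequences. On the other 204 the rule returns the optimum.

The reason is that a choice which permits many sequences is also exhibited by many sequences. Section 5 turns this observation into a general theorem. Section 6 deals with sequences that exhibit the wrong choices.

## 3. Planning Formalism

The formalism is the ground TWEAK version of propositional STRIPS used by Bäckström (1998). Throughout, $A$ is a set of $n\ge2$ actions, logarithms are binary, and $h_n=1+\frac12+\dots+\frac1n$.

### 3.1 Plans

A *planning problem instance* consists of two consistent sets of literals, the initial state $I$ and the goal $G$. An action $a$ has consistent sets of literals $pre(a)$ and $post(a)$. It is executable in a state containing $pre(a)$. Executing it adds the literals in $post(a)$ and removes their complements. The action *produces* the literal $\ell$ if $\ell\in post(a)$, and *threatens* $\ell$ if $\neg\ell\in post(a)$. A plan is *delete-free* if its actions mention only positive literals.

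**Definition 3.1** An ordering of $A$, also called a *total-order plan*, is *valid* if it is executable from $I$ and ends in a state containing $G$. A *partial-order plan* $P=\langle A,\prec\rangle$ is valid if all its linearisations are. A *reordering* of a valid plan $P$ is any valid plan $\langle A,\prec'\rangle$. It is a *deordering* if $\prec'\subseteq\prec$.

**Definition 3.2** A *non-concurrency relation* $\#$ is a symmetric irreflexive relation on $A$. A plan is *definite* if it orders every pair with $a\,\#\,b$. The relation satisfies *post-exclusion* if $a\,\#\,b$ whenever $a$ produces a literal that $b$ threatens.

The relation $\#$ is part of the input. Total-order plans are always definite. If $\#=\emptyset$, then all plans are definite. For delete-free plans, the empty relation satisfies post-exclusion.

### 3.2 Flexibility

**Definition 3.3** Let $lin(P)$ be the number of linearisations of $P$, and let $\varphi(P)=\log lin(P)/\log n!$. For a valid definite plan $P$, let $\varphi^*(P)$ be the largest flexibility of a definite deordering of $P$. An algorithm *achieves the fraction* $\alpha$ if, for every such $P$, it returns a definite deordering $Q$ with
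$$\varphi(Q)\ge\alpha\,\varphi^*(P)-o(1),$$
where the error term depends only on $n$.

The value $\log lin(P)$ can be computed within an additive $O(n)$ in polynomial time (Kahn & Kim, 1995). Hence the flexibility of a given plan is easy to estimate within $o(1)$.

Independent uniform random numbers are equally likely to appear in any order. This gives a way of counting orderings.

**Observation 3.4** Suppose a region of $[0,T]^A$ has volume $V$, and sorting the coordinates of almost any point in it gives an ordering from the set $\mathcal S$. Then $|\mathcal S|\ge n!\,V/T^n$.

## 4. Definite Plans under Post-exclusion

*In Sections 4 to 6, the relation $\#$ is assumed to satisfy post-exclusion.*

### 4.1 Requirement Systems

**Definition 4.1** A *requirement system* $\mathcal R$ assigns to each action $c$ a family $\mathcal R(c)$ of non-empty subsets of $A-\{c\}$. A partial order $\prec$ *meets* $\mathcal R$ if, for every $c$ and every $W\in\mathcal R(c)$, some $w\in W$ has $w\prec c$. An ordering that meets $\mathcal R$ is *admissible*.

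Every requirement system can be written as a delete-free instance with $I=G=\emptyset$. For each $W\in\mathcal R(c)$, introduce a new atom which is a precondition of $c$ and is produced by the members of $W$. The next lemma is a converse which allows negative effects.

Two distinct actions *conflict* if they are related by $\#$ or if one threatens a precondition of the other. Partition the valid orderings of $A$ into *classes*, putting two orderings together if they agree on all conflicting pairs. A delete-free instance with $\#=\emptyset$ has at most one class.

Fix a class $\mathcal C$ and an ordering $\sigma\in\mathcal C$. Give each action $c$ the following requirements.

1. The set $\{b\}$, for each $b$ that conflicts with $c$ and precedes it in $\sigma$.
2. For each $\ell\in pre(c)$, let $T$ be the set of threats to $\ell$ that precede $c$ in $\sigma$. Unless $T=\emptyset$ and $\ell\in I$, require the set of producers of $\ell$, other than $c$, that follow all of $T$ in $\sigma$.

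Only the order of conflicting pairs is used here, since producers and threats of the same literal conflict by post-exclusion. The system therefore depends only on the class. It is denoted $\mathcal R_{\mathcal C}$ and can be computed from $\sigma$ in polynomial time.

**Lemma 4.2** *The admissible orderings of $\mathcal R_{\mathcal C}$ are exactly the members of $\mathcal C$. A partial-order plan meets $\mathcal R_{\mathcal C}$ iff it is valid and definite and has a linearisation in $\mathcal C$.*

**Proof:** An ordering meets the requirements of the first kind iff it agrees with $\sigma$ on conflicting pairs. Consider such an ordering. A literal $\ell\in pre(c)$ holds before $c$ iff either $T=\emptyset$ and $\ell\in I$, or some producer lies after all of $T$ and before $c$. This is the requirement of the second kind. Whether a goal literal holds at the end depends only on $I$ and on the order between its producers and threats, which is the same as in $\sigma$. This proves the first claim.

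If a plan meets $\mathcal R_{\mathcal C}$, then it orders all conflicting pairs and all its linearisations are admissible. Conversely, let a plan be valid and definite, with a linearisation in $\mathcal C$. A threat to a precondition of $c$ cannot be unordered with $c$, since it could then be executed immediately before $c$. Hence all conflicting pairs are ordered, and all linearisations belong to $\mathcal C$. For each $c$, some linearisation places only the predecessors of $c$ before it. This linearisation is admissible, so every requirement of $c$ contains a predecessor of $c$. □

Now let $P=\langle A,\prec\rangle$ be valid and definite, with its linearisations in $\mathcal C$. Obtain $\mathcal R_P$ from $\mathcal R_{\mathcal C}$ by replacing each requirement $W$ of $c$ with $\{w\in W\mid w\prec c\}$.

**Corollary 4.3** *The definite deorderings of $P$ are exactly the partial orders that are contained in $\prec$ and meet $\mathcal R_P$.*

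### 4.2 Delays

Fix a requirement system $\mathcal R$. Write $\sigma(c)\in\{1,\dots,n\}$ for the position of $c$ in the ordering $\sigma$.

**Definition 4.4** For a vector $x$ of non-negative times, indexed by actions, let
$$\rho_x(c)=\max_{W\in\mathcal R(c)}\ \min_{w\in W}x(w),$$
where the empty maximum is 0. The *delay* of $c$ in an admissible ordering $\sigma$ is $\delta_\sigma(c)=\sigma(c)-\rho_\sigma(c)$. Let $D(\sigma)=\prod_c\delta_\sigma(c)$.

All delays lie in $\{1,\dots,n\}$.

**Lemma 4.5** *An admissible ordering is determined by its delays. Consequently,*
$$\sum_{\sigma\text{ admissible}}\frac1{D(\sigma)}\le h_n^{\,n}.$$
*In particular, if there are $N\ge1$ admissible orderings, one of them has $D(\sigma)\ge N/h_n^{\,n}$.*

**Proof:** Suppose that $\sigma$ and $\tau$ give every action the same delay, and that they agree on the positions before $t$. Let $\sigma(c)=t$. Every requirement of $c$ has a member in the common prefix, so $\rho_\sigma(c)=\rho_\tau(c)$. Hence $\tau(c)=t$, and $\sigma=\tau$ by induction. The sum is thus at most the sum of $\prod_c1/\delta(c)$ over all $\delta\in\{1,\dots,n\}^A$, which is $h_n^{\,n}$. □

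Let $E(\sigma)$ be the partial order generated by placing, for every $c$ and every $W\in\mathcal R(c)$, the earliest member of $W$ in $\sigma$ before $c$. It meets $\mathcal R$ and has $\sigma$ as a linearisation.

**Lemma 4.6** *Let $\sigma$ be admissible and let $x\in(0,1]^A$ be strictly increasing along $\sigma$. Then*
$$lin(E(\sigma))\ge n!\prod_c\bigl(x(c)-\rho_x(c)\bigr).$$
*In particular, $lin(E(\sigma))\ge D(\sigma)/e^n$.*

**Proof:** Consider the box of points $y$ with $\rho_x(c)<y(c)<x(c)$ for all $c$. If $w$ is the earliest member of a requirement of $c$, then $y(w)<x(w)\le\rho_x(c)<y(c)$. Observation 3.4 gives the first inequality. For the second, take $x=\sigma/n$ and use $n!\ge(n/e)^n$. □

## 5. Deordering Typical Plans

The algorithm EP in Figure 1 computes $E(\sigma)$ for the class of its input. Its output is a definite deordering by Lemma 4.2. The choice of earliest producers is that of Kambhampati and Kedar (1994).

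```
1  procedure EP
2     Input: A valid total-order plan σ
3     Output: A definite deordering of σ
4  Compute the requirement system R of the class of σ
5  for each action c and each W in R(c) do
6     Order the member of W that is earliest in σ before c
7  return the transitive closure
```
Figure 1: The earliest-producer algorithm

**Theorem 5.1** *Fix any instance, any action set and any relation $\#$ satisfying post-exclusion. For all but at most a $2^{-n}$ fraction of the valid orderings $\sigma$, every definite deordering $Q$ of $\sigma$ satisfies*
$$lin(\mathrm{EP}(\sigma))\ge\frac{lin(Q)}{(2eh_n)^n}.$$
*For these orderings, $\varphi(\mathrm{EP}(\sigma))\ge\varphi^*(\sigma)-O(\log\log n/\log n)$.*

**Proof:** Consider a class with $N$ members. By Lemma 4.2, every definite deordering of a member has at most $N$ linearisations. Call $\sigma$ bad if $lin(\mathrm{EP}(\sigma))<N/(2eh_n)^n$. By Lemma 4.6, a bad ordering has $1/D(\sigma)>(2h_n)^n/N$. By Lemma 4.5, there are at most $2^{-n}N$ bad orderings in the class. Now sum over the classes. □

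The loss is smaller when the sequence is drawn from a partial-order plan. A single random linearisation of an unknown plan then suffices to recover its flexibility within a constant number of bits per action. The unknown plan may, for instance, be the best definite reordering.

**Theorem 5.2** *Let $P$ be valid and definite under post-exclusion. For all but at most a $2^{-n}$ fraction of the linearisations $\sigma$ of $P$,*
$$lin(\mathrm{EP}(\sigma))\ge 2^{-8n}\,lin(P).$$

**Proof:** Choose $x$ uniformly among the points of $[0,1]^A$ that respect $\prec$. The ordering $\sigma$ of its coordinates is a uniform linearisation of $P$. Put $g(c)=x(c)-\max_{b\prec c}x(b)$, with the empty maximum equal to 0. Stanley (1986) proved that $x\mapsto g$ is a volume-preserving bijection onto the *chain polytope*
$$K=\Bigl\{g\ge0\ \Bigm|\ \sum_{c\in C}g(c)\le1\text{ for every chain }C\text{ of }P\Bigr\},$$
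whose volume is $lin(P)/n!$. Since $P$ meets the requirements of its class, $\rho_x(c)\le\max_{b\prec c}x(b)$. Lemma 4.6 therefore gives $lin(\mathrm{EP}(\sigma))\ge n!\prod_cg(c)$.

Let $g^*$ maximise the product of the coordinates over $K$, and let $V$ be this product. Put $y(c)=g(c)/g^*(c)$. Since $K$ is convex, the first-order condition at $g^*$ gives $\sum_cy(c)\le n$ throughout $K$. Also, $K$ contains the box with corners 0 and $g^*$. Hence
$$V\le\mathrm{vol}(K)\le Vn^n/n!\le e^nV.$$

For $t>0$, the probability that $\prod_cy(c)\le t^n$ is thus at most the volume of $\{y\ge0\mid\sum_c y(c)\le n,\ \prod_c y(c)\le t^n\}$. This volume is at most
$$\int_{y>0}e^{\,n-\sum_cy(c)}\Bigl(\frac{t^n}{\prod_cy(c)}\Bigr)^{1/2}dy=\bigl(e\sqrt{\pi t}\bigr)^n,$$
which equals $2^{-n}$ for $t=1/(4\pi e^2)$. Outside this event,
$$lin(\mathrm{EP}(\sigma))\ge n!\,t^nV\ge lin(P)/(4\pi e^3)^n,$$
and $4\pi e^3<2^8$. □

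The proof of Theorem 5.1 compares one partial order with an entire class. For that comparison, the loss is of the best possible order.

**Theorem 5.3** *Under post-exclusion, every class with $N$ members contains all linearisations of some valid definite plan $P$ with $lin(P)\ge N/(eh_n)^n$. Conversely, there are a constant $\kappa>0$ and delete-free instances, for infinitely many $n$, with $N$ valid orderings and $lin(P)\le N/(\kappa\log n)^n$ for every valid plan $P$.*

**Proof:** The first claim follows from Lemmas 4.2, 4.5 and 4.6.

For the second, let $k\ge1$ and $B=2^k$. Take actions $z_1,\dots,z_{2B}$, each requiring its predecessor. For each $r\le B$, take a group of $k$ further actions, each requiring $z_r$. For $1\le j\le k$, let $z_{r+2^j}$ have every subset of size $k-j+1$ of group $r$ as a requirement. This says that at least $j$ members of the group precede it. There are $n=(k+2)B$ actions. Put $\Lambda=\prod_{j=1}^k2^{jB}$.

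In a valid plan, the members of each group $r$ can be numbered so that member $j$ precedes $z_{r+2^j}$. For each $j$, the members numbered $j$ then form $2^j$ chains, one for each residue of $r$ modulo $2^j$. A linearisation is determined by stating, for each position, whether it holds a $z$-action or a member numbered $j$, and in the latter case from which chain. Thus $lin(P)\le(k+1)^n\Lambda$.

To count valid orderings, number each group in any way. Give $z_r$ a time in $(r-1,r)$, and give member $j$ of group $r$ a time in $(r+2^{j-1}-1,\ r+2^j-1)$. All such times induce valid orderings. The $(k!)^B$ numberings give disjoint boxes in $[0,2B]^A$, each of volume at least $2^{-n}\Lambda$. Hence
$$N\ge\frac{n!\,(k!)^B\Lambda}{(4B)^n}\ge\Bigl(\frac{k+2}{4e}\Bigr)^n(k!)^B\Lambda .$$
It follows that $N/lin(P)\ge\bigl((k!)^{1/(k+2)}/(4e)\bigr)^n$. Finally, $(k!)^{1/(k+2)}=\Omega(k)=\Omega(\log n)$. □

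## 6. Deordering Arbitrary Plans

### 6.1 Trading Time for Flexibility

The next algorithm builds a plan from layers of mutually unordered actions. It may pay to hold actions back so that they can join a larger layer later. The algorithm tries all ways of doing so, but only as long as fewer than $L$ actions are waiting.

For $F\subseteq A$, let $Ready(F)$ be the set of actions $c\notin F$ such that every requirement in $\mathcal R_P(c)$ intersects $F$. The set $F$ is *narrow* if $|Ready(F)|<L$, and *wide* otherwise. A *step* leads from $F$ to $F\cup B$ and has the value $|B|!$. If $F$ is narrow, $B$ may be any non-empty subset of $Ready(F)$. If $F$ is wide, $B$ must be all of $Ready(F)$.

```
1  procedure LAYER
2     Input: A valid definite plan P = ⟨A, ≺⟩ and an integer L
3     Output: A definite deordering of P
4  Construct the graph of all sets reachable from ∅ by steps
5  Find a path from ∅ to A maximising the product of its values
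6  Let B1, ..., Bh be the sets added along this path
7  Order a ≺' b iff a ≺ b and a is added in an earlier step than b
8  return ⟨A, ≺'⟩
```
Figure 2: The layering algorithm

**Lemma 6.1** *LAYER runs in time $n^{O(L)}$ times a polynomial in the input size. It returns a definite deordering with at least $\prod_i|B_i|!$ linearisations.*

**Proof:** A reachable set is determined by its ready actions. To see this, let $F$ and $F'$ be reachable with $Ready(F)=Ready(F')$. If $F'\not\subseteq F$, take an action of $F'-F$ that is added as early as possible on a path to $F'$. It belongs to $Ready(F)$, although $Ready(F')$ is disjoint from $F'$. This is a contradiction, so $F=F'$ by symmetry.

There are therefore at most $(n+1)^L$ narrow reachable sets, each with fewer than $2^L$ successors. Every wide reachable set is obtained from such a successor, or from $\emptyset$, by at most $n$ forced steps. The graph thus has size $n^{O(L)}$. It is acyclic, so an optimal path is found by dynamic programming. A path to $A$ exists because, for $F\ne A$, the first action outside $F$ in a linearisation of $P$ is ready.

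The order $\prec'$ is contained in $\prec$ and meets $\mathcal R_P$, so Corollary 4.3 applies. Every ordering that respects the layers is a linearisation of $\prec'$. □

**Theorem 6.2** *Let $P$ be valid and definite under post-exclusion, let $2\le L\le n$, and put $\lambda=\log L/\log n$. For every definite deordering $Q^*$ of $P$, the output $Q$ of LAYER satisfies*
$$lin(Q)\ge\frac{lin(Q^*)^{\lambda}}{\bigl(2eh_n(\log L+2)\bigr)^n}.$$

**Proof:** All linearisations of $Q^*$ are admissible for $\mathcal R_P$. By Lemma 4.5, some admissible $\sigma$ has $D(\sigma)\ge lin(Q^*)/h_n^{\,n}$. The algorithm does not know $\sigma$, but it suffices to use $\sigma$ to exhibit a good path.

Define the *rank* of $c$ as $\lfloor\log\min(\delta_\sigma(c),L)\rfloor$. At a wide set, take the forced step. At a narrow set $F\neq A$, let the *leader* be the first action of $\sigma$ outside $F$. The leader is ready. If its rank is $j$, add all ready actions of rank $j$, and call this a $j$-step.

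Let $c$ and $c'$ lead two successive $j$-steps. When $c$ was the leader, all actions at positions before $\sigma(c)$ had been added. The action $c'$ was not ready then, since it would otherwise have been added together with $c$. Hence $\rho_\sigma(c')\ge\sigma(c)$, and so $\sigma(c')\ge\sigma(c)+2^j$. The first leader of rank $j$ has position at least $2^j$. It follows that there are at most $n/2^j$ $j$-steps. There are also at most $n/L$ forced steps.

Let $\theta_B=2^j$ if $B$ is added by a $j$-step, and $\theta_B=L$ if it is added by a forced step. There are $k=\lfloor\log L\rfloor+2$ kinds of steps, so $\sum_B\theta_B\le kn$. Every $c\in B$ has $\theta_B\ge\frac12\min(\delta_\sigma(c),L)$. The inequality $b!\ge u^be^{-u}$ holds for all $u>0$. Applying it with $u=\theta_B/k$ gives
$$\prod_B|B|!\ \ge\ e^{-n}\prod_B(\theta_B/k)^{|B|}\ \ge\ (2ek)^{-n}\prod_c\min(\delta_\sigma(c),L).$$
For $1\le\delta\le n$, both $\delta$ and $L=n^\lambda$ are at least $\delta^\lambda$. The last product is therefore at least $D(\sigma)^\lambda\ge lin(Q^*)^\lambda/h_n^{\,n}$. Lemma 6.1 completes the proof. □

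**Corollary 6.3** *Under post-exclusion, every fixed fraction $0<\alpha<1$ can be achieved in time $2^{O(n^\alpha)}$ times a polynomial in the input size. The additive error is $O(\log\log n/\log n)$.*

**Proof:** Take $L=\lceil n^\alpha/\log n\rceil$ for large $n$. □

For delete-free plans with $\#=\emptyset$, the same guarantee holds for reordering. It suffices to use $\mathcal R_{\mathcal C}$ in place of $\mathcal R_P$ and to return the order of the layers.

### 6.2 The Trade-off Is Optimal

ETH is equivalent to the statement that 3SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ (Impagliazzo, Paturi, & Zane, 2001). A *hitting set* of a hypergraph is a set of vertices that intersects every hyperedge. The following lemma is proved in Appendix A.

**Lemma 6.4** *For every $0<\eta<1/2$, a polynomial-time reduction maps a 3SAT formula with $s$ clauses to a hypergraph with $m$ vertices, where $s\le m\le s^{1+o(1)}$. There is at least one hyperedge, and none is empty. If the formula is satisfiable, some hitting set has size at most $\eta m$. Otherwise, every hitting set has size at least $(1-\eta)m$.*

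**Theorem 6.5** *Fix $\beta,\varepsilon>0$ with $\beta+2\varepsilon<1$. Given a valid delete-free total-order plan with $\#=\emptyset$, it is NP-hard to distinguish the following cases:*

1. *some deordering has flexibility at least $1-\varepsilon$;*
2. *every reordering has flexibility at most $\beta+\varepsilon$.*

*Under ETH, they cannot be distinguished in time $2^{O(n^\alpha)}$ times a polynomial for any $\alpha<\beta$.*

**Proof:** Apply Lemma 6.4 with $\eta=\varepsilon/2$, and let $k=\lceil m^{1/\beta-1}\rceil$. The plan consists of $k$ consecutive blocks. Block $j$ has an action $a_{j,v}$ for each vertex $v$, followed by an action $z_j$. For $j>1$, each $a_{j,v}$ requires $z_{j-1}$. For every hyperedge $h$, the action $z_j$ has the requirement $\{a_{j,v}\mid v\in h\}$. Written as a delete-free instance, this is a valid plan of polynomial size. It has $n=k(m+1)=\Theta(m^{1/\beta})$ actions.

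Suppose that $X$ is a hitting set with $|X|\le\eta m$. Keep the constraints $z_{j-1}\prec a_{j,v}$ for all $v$, and the constraints $a_{j,v}\prec z_j$ for $v\in X$. These generate a deordering in which at least $(1-\eta)km$ actions have no successor. Those actions can be executed last in any order, so the flexibility is at least $1-\eta-o(1)$.

Suppose instead that every hitting set has size at least $(1-\eta)m$. In a valid ordering, call $a_{j,v}$ *late* if it follows $z_j$. Each block has at most $\eta m$ late actions. There are at most $2^n$ choices for the set of late actions. The remaining actions occur block by block, in at most $(m!)^k\le m^n$ orders. The late actions can be inserted in at most $n^{\eta n}$ ways. The total number of valid orderings is thus at most $(2m)^nn^{\eta n}$, and every reordering has flexibility at most $\beta+\eta+o(1)$.

This proves NP-hardness. If $\alpha<\beta$, then $n^\alpha\le s^{\alpha/\beta+o(1)}=o(s)$, which proves the last claim. □

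**Corollary 6.6** *Let $0<\alpha<\alpha'\le1$. Under ETH, the fraction $\alpha'$ cannot be achieved in time $2^{O(n^\alpha)}$ times a polynomial. Unless P = NP, no positive fraction can be achieved in polynomial time. Both claims hold for delete-free total-order plans.*

**Proof:** Choose $\beta$ with $\alpha<\beta<\alpha'$, and choose $\varepsilon>0$ with $\alpha'(1-\varepsilon)>\beta+\varepsilon$. Running an algorithm that achieves $\alpha'$, and estimating the flexibility of its output, distinguishes the cases of Theorem 6.5 for large $n$. □

## 7. The Role of Post-exclusion

This section compares the preceding results with the case where $\#=\emptyset$ although negative effects are present. A deordering may then leave a producer and a threat unordered. This allows decisions in distant parts of a plan to interact.

A *link* of a total-order plan is a pair of consecutive actions. A deordering *cuts* the link if it leaves the pair unordered. Let $(u,v)$ and $(u',v')$ be disjoint links, occurring in this order. To *tie* them, introduce a new atom $q$, put $\neg q$ in $post(u)$, and put $q$ in $post(v)$, $post(u')$ and $pre(v')$.

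**Lemma 7.1** *No deordering cuts two tied links. Conversely, suppose a partial order places $u$ and $v$ before $u'$ and $v'$, and keeps at least one of the links. Then $q$ holds before $v'$ in every linearisation.*

**Proof:** If both links are cut, then swapping both pairs in the original plan gives a linearisation. In it, the last action to affect $q$ before $v'$ is $u$. For the converse, $u$ is the only threat to $q$, and either $u\prec v\prec v'$ or $u\prec u'\prec v'$. □

### 7.1 Flexibility

Ties destroy the trade-off of Section 6.

**Theorem 7.2** *Fix $0<\varepsilon<1/2$ and let $\#=\emptyset$. Given a valid total-order plan $P$, it is NP-hard to distinguish $\varphi^*(P)\ge1-\varepsilon$ from $\varphi^*(P)\le\varepsilon$. Under ETH, this cannot be done in time $2^{O(n^\alpha)}$ times a polynomial for any $\alpha<1$, so no positive fraction is achievable in that time.*

The proof is given in Appendix A.

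### 7.2 Parallel Execution

Let each action have a duration $d(a)\ge0$. A *parallel execution* of a definite plan assigns release times $r(a)\ge0$ such that $a\prec b$ implies $r(a)+d(a)\le r(b)$. Its *length* is $\max_a(r(a)+d(a))$.

Bäckström (1998) asked for the complexity of finding a definite deordering with a shortest execution. He gave a polynomial algorithm for the case where producers, consumers and threats of a condition exclude one another. Bercher and Olz (2020) proved NP-completeness for deordering without a non-concurrency relation. The next two theorems sharpen both sides.

**Theorem 7.3** *Under post-exclusion, a definite deordering of a valid definite plan with a shortest parallel execution can be computed in polynomial time.*

**Proof:** Process the actions along a linearisation of the input $P$, and set
$$r(c)=\max_{W\in\mathcal R_P(c)}\ \min_{w\in W}\bigl(r(w)+d(w)\bigr),$$
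with the empty maximum equal to 0. For each requirement, order a minimising $w$ before $c$. By Corollary 4.3 these constraints generate a definite deordering, and $r$ is an execution of it. Every definite deordering meets $\mathcal R_P$. Induction along the linearisation therefore shows that each of its executions $r'$ has $r'(c)\ge r(c)$ for all $c$. □

**Theorem 7.4** *Fix $0<\varepsilon<1$, let $\#=\emptyset$ and let all durations be 1. Given a valid total-order plan, it is NP-hard to distinguish the case that some deordering has an execution of length at most 5 from the case that all executions of all deorderings have length at least $n^{1-\varepsilon}$.*

**Proof:** Take a 3SAT formula with $s$ clauses and let $g=(5s)^{\lceil1/\varepsilon\rceil}$. The first part of the plan has, for each clause, a segment of $3g+1$ actions. Its links are labelled cyclically with the three literals of the clause. The second part has, for each variable $p$, a segment of $2g+1$ actions. Its links are labelled alternately $p$ and $\neg p$. Tie every link of the first part to every link of the second part with the complementary label. Let $I=G=\emptyset$. The plan is valid by Lemma 7.1.

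Given a satisfying assignment, keep exactly the links with false labels, and order the first part before the second. This is valid by Lemma 7.1. A chain has at most three actions in the first part and two in the second.

Conversely, suppose that a deordering cuts a link in every segment. For each variable, make the label of one cut link in its segment true. The label of a cut link in a clause segment cannot then be false, by Lemma 7.1, so the formula is satisfied. For an unsatisfiable formula, every deordering thus retains a chain of at least $2g+1$ actions. Since $g\le n\le5s(2g+1)$, this is at least $n/(5s)\ge n^{1-\varepsilon}$. □

## 8. Related Work

### 8.1 Optimising Plan Orders

Bäckström (1998) proved that minimising the size of the ordering is NP-hard, and gave conditional inapproximability bounds by reduction from set cover. Aghighi and Bäckström (2017) analysed the parameterised complexity of these problems. Neither analysis concerns the number of linearisations.

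Muise et al. (2016) and Say et al. (2016) optimise substitutes for this number using MaxSAT and mathematical programming. Islam, Noor, Siddiqui, and Hossain (2026) give a recent experimental comparison of methods. Muise et al. report that a heuristic deordering algorithm consistently found minimum deorderings on their benchmarks. Theorems 5.1 and 5.2 point in the same direction, although for a different measure and for random sequences.

### 8.2 Entropy of Partial Orders

Requirement systems are known in scheduling as AND/OR precedence constraints, and the recurrence in Theorem 7.3 is the usual one for earliest start times (Möhring, Skutella, & Stork, 2004). Their admissible orderings are the basic words of an antimatroid.

The comparison between the chain polytope and its largest box, used in Theorem 5.2, is due to Kahn and Kim (1995). Cardinal, Fiorini, Joret, Jungers, and Munro (2010) showed how to strengthen a *given* partial order into layers with little loss of entropy. In Theorem 6.2 the partial order is unknown, and the difficulty is to search for it.

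The lengths of waiting intervals are used to bound numbers of linear extensions in recent work on sorting (Haeupler et al., 2025; van der Hoog, Rotenberg, & Rutschmann, 2025), which Berendsohn (2025) extended to antimatroids. Lemma 4.6 is a form of that argument.

### 8.3 Hardness of Approximation

Without the near-linear bound on $m$, the gap in Lemma 6.4 follows from Dinur, Guruswami, Khot, and Regev (2005). The size bound is what makes the exponent in Corollary 6.6 exact. The proof of the lemma combines a covering reduction in the style of Lund and Yannakakis (1994) with the expander products of Alon, Feige, Wigderson, and Zuckerman (1995). A comparable trade-off between subexponential time and approximation is known for set cover (Cygan, Kowalik, & Wykurz, 2009).

## 9. Discussion

The results have two main limitations. First, the guarantees have additive errors. They amount to $O(\log\log n)$ bits per action in Theorems 5.1 and 6.2, and to eight bits per action in Theorem 5.2. They are uninformative for plans whose best deordering offers less freedom than that, such as a fixed number of parallel chains. Nothing is claimed about the number of ordering constraints.

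Second, planners do not return uniformly random sequences. Lemmas 4.5 and 4.6 apply to other distributions too. If $\sigma$ has any distribution on a class, with Shannon entropy $H$, then these lemmas and Jensen's inequality give
$$\mathbb E\,\log lin(\mathrm{EP}(\sigma))\ge H-n\log(eh_n).$$
Whatever variety a randomised planner shows within a class is thus recovered on average from one of its outputs, up to the same loss. This suggests randomising the planner as a way of obtaining more flexible deorderings.

## 10. Conclusions

For definite plans under post-exclusion, time $2^{O(n^\alpha)}$ suffices to recover the fraction $\alpha$ of the optimal flexibility, up to a vanishing additive error, and under ETH this is best possible. On almost all valid sequences of any action set, choosing earliest producers is already asymptotically optimal. Without post-exclusion, ETH rules out every positive fraction in such time. Shortest parallel executions of definite deorderings divide in the same way: they are computable in polynomial time with post-exclusion, and NP-hard to approximate within $n^{1-\varepsilon}$ without it.

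## Appendix A

A *label cover* instance is a bipartite graph $(U,V,E)$ with a label set $\Sigma$ and a map $f_e:\Sigma\to\Sigma$ for each edge. A labelling of the vertices satisfies $e=(u,v)$ if $f_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges satisfied by a labelling. Two published results are used.

**Fact A.1** (Moshkovitz & Raz, 2010) *For every $\gamma>0$, a polynomial-time reduction maps a 3SAT formula with $s$ clauses to a label cover instance with at most $s^{1+o(1)}$ edges and a constant number $R$ of labels. The value is 1 if the formula is satisfiable, and at most $\gamma$ otherwise.*

Isolated vertices may be deleted, and taking disjoint copies ensures $|E|\ge s$. The number $R$ may be increased, by duplicating labels on $U$ and adding unused labels on $V$.

**Fact A.2** (Alon et al., 1995; Arora & Barak, 2009, Ch. 21) *On every finite set $Z$, one can construct in polynomial time a regular multigraph of constant degree with the following property. If $Y\subseteq Z$ has density at least $\mu$, then at most a fraction $(1-\mu/2)^{t-1}$ of the walks with $t$ vertices avoid $Y$.*

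For constant $t$ there are $O(|Z|)$ such walks, and each vertex of a uniformly chosen walk is uniform in $Z$.

**Proof of Lemma 6.4:** Put $g=(4/\eta)\ln(1/\eta)$. Apply Fact A.1 with $\gamma=1/(9g^2)$ and $R\ge4/\eta$.

*A weighted hypergraph.* A *point* is a pair $(x,i)$ with $x\in U\cup V$ and $i\in\Sigma$. Its weight is $\deg(x)/(2|E|R)$, so the weights sum to 1. For each $e=(u,v)$ and each $B\subseteq\Sigma$, form the non-empty *test*
$$\{(u,i)\mid f_e(i)\in B\}\cup\{(v,j)\mid j\notin B\}.$$
A labelling of value 1 gives a set of points of weight $1/R$ that hits all tests.

Conversely, let $X$ hit all tests, and write $X_x=\{i\mid(x,i)\in X\}$. The test with $B=X_v$ shows that $f_e(X_u)$ intersects $X_v$, for every edge. Suppose $X$ has weight at most $g/R$. Then $|X_u|+|X_v|$ has average at most $2g$ over the edges, so at least half of the edges have $|X_u||X_v|\le4g^2$. Choosing a random label from each $X_x$ satisfies an expected fraction of at least $1/(8g^2)>\gamma$ of the edges. Hence, if the formula is unsatisfiable, every set hitting all tests has weight above $g/R$.

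*The final hypergraph.* Let $Z$ contain $\deg(x)$ copies of each point $(x,i)$, and let $t=\lfloor\eta R\rfloor$. The vertices of the hypergraph are the walks with $t$ vertices given by Fact A.2. Their number $m$ is $\Theta(|E|)$ and at least $s$. A walk *visits* a point if it contains a copy of it. For each test, and each way of choosing one visiting walk for every point of the test, the chosen walks form a hyperedge. Tests have at most $2R$ points, so there are polynomially many hyperedges.

If the formula is satisfiable, take the walks that visit a point of a labelling of value 1. They hit every hyperedge, and by the union bound their fraction is at most $t/R\le\eta$.

If it is unsatisfiable, let $S$ be the complement of a hitting set. Since $S$ contains no hyperedge, the points visited by no walk in $S$ hit all tests. Their copies therefore have density above $g/R$ in $Z$. Since $t-1\ge\eta R/2$, Fact A.2 gives $|S|/m\le e^{-\eta g/4}=\eta$. □

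**Proof of Theorem 7.2:** Let $\eta=\varepsilon/3$ and apply Fact A.1 with $\gamma=1/3$. Apply Fact A.2 with $Z=E$ and a constant $t$ such that $(7/8)^{t-1}\le\eta$. Let $m$ be the number of walks. Any collection of more than $\eta m$ walks visits more than three quarters of $E$.

A *view* of a walk gives each of its $t$ label cover edges a pair of labels satisfying that edge. Each walk has $q=R^t$ views. Two views *clash* if some vertex receives a label in one of them and a different label in the other.

The *block* of a walk consists of $b=\lceil(q+1)/\eta\rceil$ *bulk* actions followed by $u_0,\dots,u_q$. The link $(u_{i-1},u_i)$ carries the $i$th view. The plan has $H=\lceil1/\eta\rceil$ consecutive *phases*, each containing one block for every walk. Use private atoms to force the following constraints:

- the bulk actions of a block precede its action $u_0$;
- the action $u_q$ of a block precedes both the bulk actions and the action $u_q$ of the next block.

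Finally, tie any two links that lie in different phases and carry clashing views, and let $I=G=\emptyset$. The plan is valid, and it has $n=Hm(b+q+1)\le s^{1+o(1)}$ actions.

Suppose there is a labelling of value 1. In each block, drop the link whose view comes from this labelling. Keep the other links that carry views, keep the forced constraints, and order each phase before the next. No two dropped links clash, so this generates a deordering by Lemma 7.1. Within a phase, one may first execute all $u$-actions that follow the dropped links, then all bulk actions in any order, and then the remaining $u$-actions. There are thus at least $((mb)!)^H$ linearisations, and the flexibility is at least $1-\eta-o(1)$.

Suppose instead that the value is at most $1/3$, and consider any deordering. Call a block *open* if one of its links carrying a view is cut. Assume that two phases each have more than $\eta m$ open blocks, and choose the view of one cut link in each of these blocks. More than half of the edges are visited in both phases. For an endpoint of such an edge, every label given in one phase equals every label given in the other, by Lemma 7.1. These common labels satisfy all those edges, which is a contradiction.

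Hence at most a fraction $\eta+1/H\le2\eta$ of the blocks are open. The actions $u_q$ form a chain. A block that is not open lies after the preceding member of this chain, if there is one, and ends with its own member. The actions of these blocks can therefore be ordered in at most $(b!)^{Hm}=2^{O(n)}$ ways. The actions of the open blocks can be inserted in at most $n^{2\eta n}$ ways. The flexibility is at most $2\eta+o(1)$.

This proves NP-hardness. The claim under ETH follows because $n^\alpha=o(s)$ for every $\alpha<1$. □
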